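# Auxiliary variables in semi-definite descriptions of coordinate shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the projection of the semi-definite cone onto the entries indexed by a graph, and ask how many variables a linear matrix inequality needs in order to describe it. The size of the inequality is unrestricted. Every chordal extension of the graph gives a description with one variable per entry of the extension. We prove that, for every graph on $n$ vertices, the best such description is optimal up to a factor $O(\log n)$. For series-parallel graphs, cographs and wheels, among others, it is exactly optimal: the least number of auxiliary variables equals the minimum fill-in. As consequences, this number is NP-hard to compute, and it can be nearly quadratic in the dimension of the projected cone.

## 1. Introduction

Fix a graph $G$ on $V=\{1,\dots,n\}$ whose edge set $E$ contains a loop at every vertex. Let $\mathcal P\colon\mathcal S^n\to\mathbb R^E$ record the entries of a symmetric matrix indexed by $E$. The image $\mathcal P(\mathcal S^n_+)$ of the positive semi-definite (PSD) cone consists of the partial matrices that have a PSD completion. Drusvyatskiy, Pataki and Wolkowicz [9] call it a *coordinate shadow*.

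By definition, the shadow is described by a linear matrix inequality with one auxiliary variable for each missing entry. Usually fewer suffice. One may extend $G$ to a chordal graph, introduce variables only for the added edges, and require the clique submatrices to be PSD [18]. This is the basis of chordal conversion in sparse semi-definite programming [15]. The least number of edges to be added is the *minimum fill-in*, $\operatorname{fill}(G)$.

In a general description, however, the auxiliary variables need not be matrix entries, and the inequality may be arbitrarily large. We are led to ask:

> *How many auxiliary variables are needed to describe $\mathcal P(\mathcal S^n_+)$ by a linear matrix inequality?*

Write $\operatorname{aux}(G)$ for this number, so that $|E|+\operatorname{aux}(G)$ is the least total number of variables. Our main result (Theorem 4.6) determines the total for every graph up to a logarithm. For an absolute constant $c$,

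$$|E|+\operatorname{aux}(G)\ \le\ |E|+\operatorname{fill}(G)\ \le\ c\,(1+\ln n)\,\bigl(|E|+\operatorname{aux}(G)\bigr).$$

For example, the shadow of a bounded-degree expander has dimension $O(n)$, yet needs $\Omega(n^2/\log n)$ auxiliary variables.

We also study $\operatorname{aux}(G)$ by itself. It equals $\operatorname{fill}(G)$ for all graphs built from single vertices by clique sums, joins and edge subdivisions (Theorem 5.1). Thus the $n$-cycle needs exactly $n-3$ auxiliary variables, and $K_{m,m}$ exactly $\binom m2$. On square grids, nested dissection is optimal up to a constant factor among all semi-definite descriptions (Example 5.2). For arbitrary graphs we have $\operatorname{fill}(G)\le\binom{2\operatorname{aux}(G)}2$, and for bounded degree the two parameters agree up to a logarithm (Theorem 5.5). We do not decide whether they are always equal.

The closest earlier result concerns the value zero. The shadow of a chordal graph is facially exposed [9], and Tanigawa [25] proved the converse, answering a question from [9]. Since spectrahedra are facially exposed [21], it follows that $\operatorname{aux}(G)=0$ precisely when $G$ is chordal. We know of no other published lower bound on $\operatorname{aux}(G)$. The literature on semi-definite lifts, surveyed in [12], mostly bounds the order of the inequality [17, 20] or the order of its diagonal blocks [3, 23]. These are different measures: a polytope may need a very large inequality, but it never needs an auxiliary variable.

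The proof has two independent parts. First, we evaluate an arbitrary description at a rank-one matrix over a field of power series. The leading exponents that occur define a supergraph $H$ of $G$, with at most one new edge per auxiliary variable. We show that $H$ inherits one feature of chordal extensions, which we call *bracing*. Second, we convert any bracing supergraph into a chordal one, multiplying the number of edges by $O(\log n)$. The second step has no dependence on the maximum degree, in contrast with the analysis of nested dissection in [1].

Section 2 collects background material. Section 3 passes from descriptions to graphs, and Section 4 from those graphs to chordal extensions. Section 5 contains exact values and further consequences.

## 2. Preliminaries

### 2.1. Shadows and their lifts

We equip matrices with the trace inner product. A *lift with $k$ auxiliary variables* is an affine map $A\colon\mathbb R^E\times\mathbb R^k\to\mathcal S^r$, with $r$ arbitrary, such that

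$$\mathcal P(\mathcal S^n_+)=\{a\in\mathbb R^E:\ A(a,y)\succeq0\text{ for some }y\in\mathbb R^k\}.$$

The least such $k$ is $\operatorname{aux}(G)$. Requiring all loops loses nothing among closed shadows. Indeed, by [9, Theorem 3.1], a closed shadow is the product of a vector space and the shadow of the subgraph induced by the looped vertices.

A *stress* is a PSD matrix $\Omega$ with $\Omega_{ij}=0$ for $ij\notin E$. For a stress, $\langle\Omega,X\rangle$ depends only on $\mathcal P(X)$. The next lemma is the duality step in the factorization theorem of [17].

**Lemma 2.1 (Dual certificates).** *Let $A$ be a lift and $\Omega$ a stress. There is $B\succeq0$ such that*
$$\langle B,A(\mathcal P(X),y)\rangle=\langle\Omega,X\rangle\qquad\text{whenever }A(\mathcal P(X),y)\succeq0.$$

*Proof.* Let $S=\{z:A(z)\succeq0\}$ and take $z_0$ in its relative interior. For every $z$ in the affine hull of $S$, the matrix $A(z)$ vanishes on $\ker A(z_0)$. After restricting to this affine hull and compressing to the range of $A(z_0)$, the Slater condition holds. The linear function defined by $\Omega$ has minimum zero on $S$. An optimal dual solution, extended by zero, is the required $B$. ∎

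### 2.2. Chordal graphs and separators

The number $|E|$ always counts the $n$ loops. All other graph-theoretic notions ignore them. For $C\subseteq V$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$, and let $N[C]=C\cup N(C)$. Connectivity and neighborhoods refer to $G$ unless another graph is indicated.

A *hole* is an induced cycle of length at least four. A graph is *chordal* if it has no hole, and a *triangulation* of $G$ is a chordal supergraph on $V$. A *clique sum* glues two graphs along a possibly empty clique, keeping all edges. A *join* adds all edges between two disjoint graphs. Minimum fill-in is additive under clique sums, and is unchanged by a join with a clique.

**Theorem 2.2 (Chordal completions [18]).** *If $G$ is chordal, then $a\in\mathcal P(\mathcal S^n_+)$ exactly when all submatrices of $a$ indexed by cliques are PSD.*

Applying this to a triangulation gives $\operatorname{aux}(G)\le\operatorname{fill}(G)$.

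Let $\rho$ be a positive integer. Call $U\subseteq V$ *$\rho$-thin* if for every $W\subseteq U$ there is $Z\subseteq V$, with $|Z|\le\rho$, such that each component of $G-Z$ contains at most $|W|/2$ vertices of $W$. Thinness passes to subsets and to induced subgraphs. The following result, going back to Robertson and Seymour, can be found in [13, Chapter 11].

**Theorem 2.3 (Separators & tree decompositions).** *If $V$ is $\rho$-thin, then $G$ has a tree decomposition with bags of size at most $3\rho+1$.*

### 2.3. Hahn series

Order $\mathbb Q^n$ lexicographically. Let $\mathbb K$ be the field of formal series $f=\sum_{\gamma\in\mathbb Q^n}f_\gamma t^\gamma$ with real coefficients and well-ordered support. The least exponent of $f$ is $\operatorname{val}f$, with $\operatorname{val}0=\infty$. A series is positive when its leading coefficient is positive.

The field $\mathbb K$ is real closed [10]. By Tarski's transfer principle [5], every first-order statement with real parameters that holds in the ordered field $\mathbb R$ also holds in $\mathbb K$.

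On series with $\operatorname{val}f\ge0$, the *residue* $\operatorname{res}f=f_0$ is a ring homomorphism preserving weak inequalities. For $p\in\mathbb R^n_{++}$, write $p^\gamma=\prod_ip_i^{\gamma_i}$. The substitution

$$\phi_p(f)=\sum_\gamma f_\gamma\,p^\gamma t^\gamma$$

is an order-preserving automorphism of $\mathbb K$ that fixes $\mathbb R$. Non-archimedean fields were used to study semi-definite representations in [2, 6, 24]. In particular, coefficientwise rescalings of Hahn series appear in [6].

## 3. From lifts to graphs

In a triangulated polygon, every side lies in a triangle, and this remains true after arcs of the polygon are contracted. We will see that every lift retains this property.

**Definition 3.1 (Bracing).** A supergraph $H$ of $G$ on $V$ *braces* $G$ if the following holds. Whenever $I,J,K$ are disjoint vertex sets that are connected and pairwise adjacent in $G$, some vertex of $K$ has both an $H$-neighbor in $I$ and an $H$-neighbor in $J$.

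For instance, a graph bracing a four-cycle must contain a diagonal. If $H$ braces $G$, then $H[U]$ braces $G[U]$ for every $U\subseteq V$. Likewise $H/e$ braces $G/e$ for every edge $e$ of $G$, as one sees by taking preimages of the three sets.

**Theorem 3.2 (Lifts yield bracings).** *If $\mathcal P(\mathcal S^n_+)$ has a lift with $k$ auxiliary variables, then $G$ can be braced by adding at most $k$ edges.*

We first define the graph. Let $A$ be the lift, let $e_1,\dots,e_n$ be the unit vectors of $\mathbb Q^n$, and put $x=(t^{e_1},\dots,t^{e_n})$. By transfer, there is $y\in\mathbb K^k$ with

$$M:=A(\mathcal P(xx^T),y)\succeq0 .$$

Let $\mathcal V\subset\mathbb K$ be the real linear span of $1$, the products $x_ix_j$ for $ij\in E$, and $y_1,\dots,y_k$. It contains all entries of $M$. Declare

$$ij\text{ is an edge of }H\quad\Longleftrightarrow\quad e_i+e_j=\operatorname{val}f\ \text{ for some }f\in\mathcal V .$$

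Nonzero series with distinct valuations are linearly independent, so at most $1+|E|+k$ finite valuations occur in $\mathcal V$. They include $0$ and $e_i+e_j$ for all $ij\in E$. Hence $H$ contains $G$ and has at most $k$ further edges.

To show that $H$ braces $G$, we examine the leading terms of the dual certificates.

**Lemma 3.3 (Monomial certificates).** *There are subspaces $\mathcal U_\gamma$, for $\gamma\in\mathbb Q^n$, of a finite-dimensional Euclidean space, all but finitely many zero, with the following properties.*

1. *If $ij$ is not an edge of $H$, then $\mathcal U_{e_i}\perp\mathcal U_{e_j}$.*
2. *For every real stress $\Omega$ there are $c_\gamma\in\mathcal U_\gamma$ such that*
$$p^T\Omega p=\Big\|\sum_\gamma p^\gamma c_\gamma\Big\|^2\qquad\text{for all }p\in\mathbb R^n_{++}.\tag{3.1}$$

*Proof.* For $\xi\in\mathbb R^r$, put $\nu(\xi)=\frac12\operatorname{val}(\xi^TM\xi)$. The Cauchy–Schwarz inequality gives

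$$\operatorname{val}(\xi^TM\eta)\ge\nu(\xi)+\nu(\eta).\tag{3.2}$$

Therefore the sets $\{\xi:\nu(\xi)\ge\gamma\}$, for $\gamma\in\mathbb Q^n\cup\{\infty\}$, form a chain of subspaces. Choose a basis of $\mathbb R^r$ containing a basis of each of them. After applying a real congruence to $A$, we may assume it is the standard basis.

Let $\gamma_a$ be the value of $\nu$ on the $a$th basis vector. If $\gamma_a=\infty$, then row $a$ vanishes in $M$ and in every $\phi_p(M)$. We discard these indices from all matrices below.

Put $D=\operatorname{Diag}(t^{\gamma_a})$. By (3.2), the real PSD matrix $\overline M=\operatorname{res}(D^{-1}MD^{-1})$ is defined. Write it as the Gram matrix of vectors $m_a$. A nonzero $\xi$ supported on $\{a:\gamma_a=\gamma\}$ has $\nu(\xi)=\gamma$ by the choice of basis, so $\xi^T\overline M\xi>0$. Thus vectors $m_a$ with a common exponent are linearly independent.

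For $p\in\mathbb R^n_{++}$, put $M_p=D^{-1}\phi_p(M)D^{-1}$. Its residue is the Gram matrix of the vectors $p^{\gamma_a}m_a$. A vector $\xi$ in the kernel of all these residues satisfies $\sum_a\xi_ap^{\gamma_a}m_a=0$ for all $p$. Distinct monomials are linearly independent functions, so $\xi=0$. Hence there are finitely many points $p^{(l)}$ such that $\sum_lM_{p^{(l)}}$ has positive definite residue. For some real $\epsilon>0$, it follows that

$$\sum_lM_{p^{(l)}}\succeq\epsilon I\qquad\text{over }\mathbb K.\tag{3.3}$$

Now let $\Omega$ be a real stress. The matrix with entries $\Omega_{ij}/(x_ix_j)$ is a stress over $\mathbb K$. Let $B\succeq0$ be its certificate, which exists by Lemma 2.1 and transfer. Since $\phi_p(x_i)=p_ix_i$ and

$$\phi_p(M)=A\bigl(\mathcal P(\phi_p(x)\phi_p(x)^T),\phi_p(y)\bigr)\succeq0,$$

we obtain

$$\langle DBD,M_p\rangle=\langle B,\phi_p(M)\rangle=p^T\Omega p\qquad\text{for all }p\in\mathbb R^n_{++}.\tag{3.4}$$

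By (3.3) and (3.4), the trace of the PSD matrix $DBD$ is bounded by a real number. Its residue is therefore defined, and is the Gram matrix of some vectors $b_a\in\mathbb R^r$. Taking residues in (3.4) gives

$$p^T\Omega p=\Big\|\sum_ap^{\gamma_a}\,m_a\otimes b_a\Big\|^2 .$$

This proves the second property with $\mathcal U_\gamma=\operatorname{span}\{m_a:\gamma_a=\gamma\}\otimes\mathbb R^r$. These spaces do not depend on $\Omega$.

Finally, if $\mathcal U_{e_i}\not\perp\mathcal U_{e_j}$, then $\overline M_{ab}\neq0$ for some $a,b$ with $\gamma_a=e_i$ and $\gamma_b=e_j$. Thus $\operatorname{val}M_{ab}=e_i+e_j$, and $ij$ is an edge of $H$. ∎

The exponents in (3.1) may be fractional. We next exclude this for the stresses of a cycle stretched along a line. For $m\ge3$ and $\ell\in\mathbb R^{m-1}_{++}$, define

$$q_\ell(z)=\sum_{i=1}^{m-1}\frac{(z_{i+1}-z_i)^2}{\ell_i}-\frac{(z_m-z_1)^2}{\ell_1+\dots+\ell_{m-1}} .$$

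This form is nonnegative by Cauchy–Schwarz. With $s_i=\ell_1+\dots+\ell_{i-1}$, it vanishes at $(\lambda+s_1,\dots,\lambda+s_m)$ for every $\lambda$. We abbreviate $\mathcal U_{e_i}$ to $\mathcal U_i$.

**Lemma 3.4 (Cycles have linear certificates).** *For every cycle $v_1\cdots v_m$ of $G$ and every $\ell\in\mathbb R^{m-1}_{++}$, there are $c_i\in\mathcal U_{v_i}$ with $q_\ell(z)=\|\sum_iz_ic_i\|^2$.*

*Proof.* Relabel so that $v_i=i$, and apply (3.1) to the stress defined by $q_\ell$. We begin with the Newton polytope argument of [22]. If $\gamma$ is a vertex of $\operatorname{conv}\{\gamma:c_\gamma\ne0\}$, then $p^{2\gamma}$ has coefficient $\|c_\gamma\|^2>0$ in (3.1), so it is a monomial of $q_\ell$. Consequently, every exponent with $c_\gamma\neq0$ lies in the simplex $\operatorname{conv}\{e_1,\dots,e_m\}$.

Evaluating (3.1) at the zeros of $q_\ell$ yields

$$\sum_\gamma c_\gamma\prod_{i=1}^m(\lambda+s_i)^{\gamma_i}=0\qquad\text{for all }\lambda>0 .$$

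The points $-s_i$ are distinct. Given $j\in\mathbb Z^m$, continue this identity analytically along a loop winding $j_i$ times around $-s_i$. The term indexed by $\gamma$ is multiplied by $\exp(2\pi\sqrt{-1}\,\langle j,\gamma\rangle)$. Distinct characters of $\mathbb Z^m$ are linearly independent, so the terms in each congruence class modulo $\mathbb Z^m$ sum to zero.

If two distinct points of the simplex are congruent, their difference has a coordinate $1$ and a coordinate $-1$, and so both are vertices. Every other exponent is thus alone in its class, and its coefficient vanishes. The resulting polynomial identity extends from the positive orthant to $\mathbb R^m$. ∎

*Proof of Theorem 3.2.* Let $I,J,K$ be as in Definition 3.1. There is a cycle $v_1\cdots v_m$ consisting of a nonempty arc in $I$, then one in $J$, then one in $K$. Denote the vertices of the last arc by $u_3,\dots,u_h$, and set

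$$\mathcal W_1=\sum_{i\in I}\mathcal U_i,\qquad\mathcal W_2=\sum_{i\in J}\mathcal U_i,\qquad\mathcal W_j=\mathcal U_{u_j}\quad(3\le j\le h).$$

We claim that for every $\ell\in\mathbb R^{h-1}_{++}$ there are $c_j\in\mathcal W_j$ with $q_\ell(z)=\|\sum_jz_jc_j\|^2$. Give length $\eta$ to the edges inside the first two arcs. Give lengths $\ell_1,\dots,\ell_{h-1}$, in order, to the remaining edges of the path $v_1\cdots v_m$. Apply Lemma 3.4, and restrict to vectors that are constant on each of the first two arcs. This represents, by vectors in the spaces $\mathcal W_j$, a form that tends to $q_\ell$ as $\eta\to0$. The vectors are bounded because their Gram matrix converges, and a convergent subsequence proves the claim.

Now take $\ell=(\epsilon,1,\dots,1)$, and represent $\epsilon q_\ell$ by vectors $c^\epsilon_j\in\mathcal W_j$. As $\epsilon\to0$, this form tends to $(z_1-z_2)^2$. Along a subsequence, therefore, $c_1^\epsilon\to c$ and $c_2^\epsilon\to-c$ for a unit vector $c\in\mathcal W_1\cap\mathcal W_2$.

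Suppose no $u_j$ has $H$-neighbors in both $I$ and $J$. Then each $\mathcal W_j$ with $j\ge3$ is orthogonal to $\mathcal W_1$ or to $\mathcal W_2$, and hence to $c$. Since $q_\ell$ vanishes at $s=(0,\epsilon,\epsilon+1,\dots)$, we have $\sum_js_jc_j^\epsilon=0$. Taking the inner product with $c$ gives $\langle c,c_2^\epsilon\rangle=0$, which contradicts $c_2^\epsilon\to-c$. ∎

## 4. Bracings & triangulations

The rest of the argument is combinatorial. Suppose $H$ braces $G$. Give each vertex the weight $w(v)=1+\deg_H(v)$, and let the weight of a set be the sum over its vertices.

**Theorem 4.1 (Bracings yield triangulations).** *The graph $G$ has a triangulation with at most $3108\,(1+\ln n)\,w(V)$ edges.*

The constant is not optimized. Bracing enters only through the following lemma. As in the path argument of Gyárfás, the separator will be the neighborhood of a path.

**Lemma 4.2 (Light balls are thin).** *Suppose every vertex of $C$ is joined to a fixed vertex $o$ by a path of $G$ of weight at most $\rho$. Then $N[C]$ is $\rho$-thin.*

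*Proof.* Let $W\subseteq N[C]$ be nonempty. For $a\in W$, choose a path $Q_a$ of weight at most $\rho$ with $o\in Q_a$ and $a\in N[Q_a]$. The set $Z_a=N_H[Q_a]$ contains $a$ and has at most $\rho$ vertices.

Suppose that each $G-Z_a$ has a component $D_a$ containing more than half of $W$. Then more than $|W|^2/2$ ordered pairs $(a,b)\in W^2$ satisfy $b\in D_a$. Hence there are distinct $a,b$ with $b\in D_a$ and $a\in D_b$. Moreover, $D_a$ meets $D_b$.

The sets $Q_a$ and $D_a$ are disjoint and nonadjacent. They are joined by a path with interior in $Q_b$, because $o\in Q_a\cap Q_b$ and $b\in D_a\cap N[Q_b]$. They are also joined by a path with interior in $D_b$, because $a\in D_b\cap N[Q_a]$ and $D_b$ meets $D_a$. Take a shortest path of each kind, with interiors $J\subseteq Q_b$ and $R\subseteq D_b$.

Then $I=Q_a$, $J$ and $K=D_a\cup R$ are disjoint, connected and pairwise adjacent. No vertex of $D_a$ has an $H$-neighbor in $I$, and no vertex of $R$ has an $H$-neighbor in $J$. This contradicts bracing. ∎

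We now cut the graph into light balls at every scale. The construction is a vertex-weighted form of the random partitions of Calinescu, Karloff and Rabani [7], summed over scales as in Fakcharoenphol, Rao and Talwar [11].

**Lemma 4.3 (Cuts at all scales).** *There are vertex sets $S_0=V,S_1,S_2,\dots$ such that $N[C]$ is $2^j$-thin for each component $C$ of $G-S_j$, and*
$$\sum_{j\ge0}2^j|S_j|\le2(1+\ln n)\,w(V).$$

*Proof.* Let $d(o,v)$ be the least weight of a path of $G$ from $o$ to $v$, counting both ends. Choose a uniformly random ordering of $V$ and, independently, uniform numbers $\theta_j\in[2^{j-1},2^j)$.

At scale $j$, say that $o$ *reaches* $v$ if $d(o,v)-w(v)\le\theta_j$. Every vertex reaches itself. Let $o(v)$ be the first vertex in the ordering that reaches $v$, and put $v$ in $S_j$ if $d(o(v),v)>\theta_j$. Since $\theta_0<1$, we have $S_0=V$.

If $u,v\notin S_j$ are adjacent, then $o(u)$ reaches $v$ and $o(v)$ reaches $u$, so $o(u)=o(v)$. Each component of $G-S_j$ therefore lies within distance $2^j$ of one vertex, and Lemma 4.2 applies.

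Fix $v$, and list the vertices of its component in $G$ as $o_1,o_2,\dots$ by increasing distance from $v$. For $v$ to lie in $S_j$ with $o(v)=o_i$, two independent events must occur. The number $\theta_j$ must lie in $[d(o_i,v)-w(v),\,d(o_i,v))$, and $o_i$ must precede $o_1,\dots,o_{i-1}$. The second event has probability $1/i$. Since the ranges of the $\theta_j$ are disjoint,

$$\sum_j2^{j-1}\Pr(v\in S_j)\le\sum_{i=1}^n\frac{w(v)}i\le(1+\ln n)\,w(v).$$

Summing over $v$ shows that the claimed bound holds in expectation. ∎

A component of $G-S_j$ may still have many neighbors. This can be repaired cheaply, because thinness provides separators of the whole graph, each of which serves many components at once.

**Lemma 4.4 (Shrinking the neighborhoods).** *In any graph $G$, let $Y$ be a vertex set such that $N[C]$ is $\rho$-thin for every component $C$ of $G-Y$. Then there is $Y'\supseteq Y$ such that every component of $G-Y'$ has at most $24\rho$ neighbors, and*
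$$|Y'\setminus Y|\le\max\{0,(|Y|-8\rho)/6\}.$$

*Proof.* We use induction on $|Y|$. If no component has more than $24\rho$ neighbors, take $Y'=Y$. Otherwise let $W=N(C)\subseteq Y$ have size greater than $24\rho$, and let $Z$ be a separator for $W$ as in the definition of thinness.

Group the components of $G-Z$ into two sets $V_1,V_2$, each containing at most two thirds of $W$. Put

$$G_i=G[V_i\cup Z],\qquad Y_i=(Y\cap V_i)\cup Z .$$

Then $|Y_i|\ge|W|/3>8\rho$ and $|Y_1|+|Y_2|\le|Y|+2\rho$. In particular $|Y_i|<|Y|$.

Each component of $G_i-Y_i$ lies in a component of $G-Y$. Thus induction applies to $(G_i,Y_i)$ and gives a set $Y_i'$. Let $Y'=Y_1'\cup Y_2'$. Every component of $G-Y'$ is a component of some $G_i-Y_i'$, with the same neighbors. Finally,

$$|Y'\setminus Y|\le\rho+\frac{|Y_1|-8\rho}6+\frac{|Y_2|-8\rho}6\le\frac{|Y|-8\rho}6 .\qquad∎$$

The last ingredient is a standard use of least common ancestors, as in [14].

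**Lemma 4.5 (Partial triangulations).** *Let a graph $G$ have a tree decomposition with bags of size at most $\kappa$, and let $T$ be a set of its vertices. There are a set $X\supseteq T$ with $|X|\le3|T|$ and a chordal graph $F\supseteq G[X]$ on $X$ such that:*

1. *every clique of $F$ has size at most $3\kappa$;*
2. *the neighborhood of each component of $G-X$ is a clique of $F$.*

*Proof.* Root the tree, and place each vertex of $T$ at one node whose bag contains it. Working upward, mark a node as soon as its remaining subtree carries more than $\kappa$ placed vertices, and set that subtree aside. At most $|T|/\kappa$ nodes are marked. Mark also their least common ancestors, which at most doubles this number. Each component of the unmarked forest now carries at most $\kappa$ placed vertices and has at most two marked neighbors.

Let $X$ be the union of $T$ and the marked bags, so $|X|\le3|T|$. Intersect all bags with $X$, and contract each unmarked component to one node, uniting its bags. A vertex in such a united bag was either placed in the component or belongs to a neighboring marked bag. All bags therefore have size at most $3\kappa$.

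Let $F$ be the chordal graph obtained by making each bag a clique. A component of $G-X$ occurs in the bags of only one unmarked component, so its neighbors lie in a single bag. ∎

*Proof of Theorem 4.1.* Take the sets $S_j$ of Lemma 4.3. For decreasing $j$, we construct nested sets $X_j\supseteq S_j$ and chordal graphs $F_j\supseteq G[X_j]$ on $X_j$ with the following property:

> The neighborhood of each component of $G-X_j$ is a clique of $F_j$ of size at most $45\cdot2^j$.

For large $j$ we have $S_j=\emptyset$, and we take $X_j=\emptyset$. Suppose level $j+1$ is constructed, and put $\rho=2^j$. Apply Lemma 4.4 to $Y=X_{j+1}\cup S_j$ to obtain $Y'$.

Each component $C$ of $G-X_{j+1}$ is $2\rho$-thin. By Theorem 2.3, the graph $G[C]$ has a tree decomposition with bags of size at most $7\rho$. Apply Lemma 4.5 to $G[C]$ with $T=Y'\cap C$, obtaining $X_C$ and $F_C$.

Let $X_j=X_{j+1}\cup\bigcup_CX_C$. Form $F_j$ from $F_{j+1}$ by adding each $F_C$ and all edges between $X_C$ and $N(C)$. Since $N(C)$ is a clique of $F_{j+1}$, the graph $F_j$ is a clique sum of chordal graphs. It is thus chordal, and it contains $G[X_j]$.

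Let $C'\subseteq C$ be a component of $G-X_j$. Its neighbors inside $C$ form a clique of $F_C$ of size at most $21\rho$. Its other neighbors lie in $N(C)\subseteq Y'$. They are neighbors of the component of $G-Y'$ containing $C'$, so there are at most $24\rho$ of them. This verifies the property at level $j$.

Since $X_0=V$, the graph $F_0$ is a triangulation of $G$. It remains to count its edges. We have

$$|X_j\setminus X_{j+1}|\le3|Y'\setminus X_{j+1}|\le3|S_j|+\tfrac12\bigl(|X_{j+1}|+|S_j|\bigr),$$

and hence $|X_j|\le\frac32|X_{j+1}|+\frac72|S_j|$. Multiplying by $2^j$ and summing gives

$$\sum_j2^j|X_j|\le14\sum_j2^j|S_j|\le28(1+\ln n)\,w(V).$$

Each $F_C$ is chordal with cliques of size at most $21\rho$, so it has at most $21\rho|X_C|$ edges. Also $|N(C)|\le90\rho$. Level $j$ therefore adds at most $111\cdot2^j|X_j|$ edges, and the result follows. ∎

Combining the two parts gives the main result.

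**Theorem 4.6 (Chordal lifts are optimal up to a logarithm).** *For every graph $G$,*
$$|E|+\operatorname{aux}(G)\ \le\ |E|+\operatorname{fill}(G)\ \le\ 6300\,(1+\ln n)\,\bigl(|E|+\operatorname{aux}(G)\bigr).$$

*Proof.* The first inequality follows from Theorem 2.2. For the second, Theorem 3.2 gives a bracing with $w(V)\le2(|E|+\operatorname{aux}(G))$. Apply Theorem 4.1 and add the $n$ loops. ∎

**Example 4.7 (Expanders).** A family of bounded-degree expanders has treewidth $\Omega(n)$, so every triangulation has $\Omega(n^2)$ edges. As $|E|=O(n)$, we get $\operatorname{aux}(G)=\Omega(n^2/\log n)$. No description improves on the one using all matrix entries by more than a logarithmic factor.

## 5. Counting the auxiliary variables

Theorem 4.6 counts the data variables as well, so it says little about $\operatorname{aux}(G)$ when the fill-in is small compared with $|E|$. We now use Theorem 3.2 directly. If $\operatorname{br}(G)$ is the least number of edges that must be added to brace $G$, then

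$$\operatorname{br}(G)\le\operatorname{aux}(G)\le\operatorname{fill}(G).$$

### 5.1. Exact values

**Theorem 5.1 (Exact optimality).** *Suppose $G$ can be built from single vertices by clique sums, joins and edge subdivisions. Then $\operatorname{aux}(G)=\operatorname{fill}(G)$. This applies to all cographs, wheels and graphs without a $K_4$ minor. In particular,*
$$\operatorname{aux}(C_n)=n-3,\qquad\operatorname{aux}(K_{l,m})=\binom l2\quad(l\le m).$$

*Proof.* We show that each operation preserves the equality $\operatorname{br}=\operatorname{fill}$. Let $H$ brace the resulting graph $G$.

For a clique sum, the restrictions of $H$ brace the two summands and share no added edge. Since fill-in is additive, the equality is preserved.

Let $G$ be the join of $G_1$ and $G_2$. A non-edge of $H$ on each side would give a four-cycle of $G$ with no diagonal in $H$. So $H$ completes one side, say $G_1$, and adds at least $\operatorname{br}(G_2)$ edges to the other. Completing $G_1$ and optimally triangulating $G_2$ gives a triangulation of $G$ at no greater cost.

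Finally, let $G$ arise from $G_0$ by subdividing $uv$ with a vertex $z$. Then $H/uz$ braces $G_0$ and has no more added edges than $H$. If $uv$ is a bridge, this suffices, since $\operatorname{fill}(G)=\operatorname{fill}(G_0)$. Otherwise $uz$ lies on a cycle, so $u$ and $z$ have a common $H$-neighbor. Contracting $uz$ then removes at least two edges from $H$ and only one from $G$. Hence $\operatorname{br}(G)\ge\operatorname{br}(G_0)+1$. Restoring the edge $uv$ shows that $\operatorname{fill}(G)\le\operatorname{fill}(G_0)+1$.

Cographs and wheels are clearly built by these operations. A graph without a $K_4$ minor has a vertex of degree at most two. It is therefore a subdivision of a smaller such graph, or a clique sum of one with a complete graph. The two formulas follow from the computations for subdivisions and joins. ∎

The next example extends the bound of Hoffman, Martin and Rose [19] from elimination orderings to all lifts.

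**Example 5.2 (Nested dissection on grids).** For the $m\times m$ grid, $\operatorname{aux}(G)=\Theta(m^2\log m)$. The upper bound is George's nested dissection [16].

For the lower bound, let $H$ brace $G$ and consider a $3s\times3s$ subgrid. Choose a row from its top third and a row from its bottom third. Likewise choose columns from its left and right thirds. These lines bound a rectangle, whose corners we assign to the horizontal sides. Apply Definition 3.1 with $I$ the top side, $J$ the left side, and $K$ the other two sides. It shows that $H$ joins the two rows or the two columns within the subgrid.

Consequently, either all $s^2$ pairs of rows are joined or all $s^2$ pairs of columns are. The edges so obtained have $\ell_\infty$-length strictly between $s$ and $3s$. For $s\le m/3$, disjoint subgrids supply at least $s^2\lfloor m/(3s)\rfloor^2\ge m^2/36$ such edges. Summing over $s=1,3,9,\dots$ gives

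$$\operatorname{aux}(G)\ge\frac{m^2}{36}\lfloor\log_3m\rfloor .$$

**Corollary 5.3 (Hardness).** *Computing $\operatorname{aux}(G)$ is NP-hard.*

*Proof.* We use the reduction of Cao and Sandeep [8] for fill-in. Let $G_0$ have $m$ vertices and vertex cover number $\tau$. For each vertex $v$, add a set $U_v$ of $m^2$ new vertices. Make all new vertices a clique, and join $v$ to every new vertex outside $U_v$. Call the result $G$.

If $uv$ is an edge of $G_0$, $a\in U_u$ and $b\in U_v$, then $u,v,a,b$ is a hole. A bracing must contain $ua$ or $vb$. Thus the vertices $v$ that it joins to all of $U_v$ form a vertex cover, and $\operatorname{aux}(G)\ge m^2\tau$.

Conversely, completing a minimum vertex cover together with all new vertices gives a chordal graph. So $\operatorname{fill}(G)\le m^2\tau+\binom\tau2$, and $\tau=\lfloor\operatorname{aux}(G)/m^2\rfloor$. ∎

### 5.2. Graphs with few auxiliary variables

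Deleting a vertex $v$ that lies on no hole does not change the fill-in. Indeed, $N(D)$ is then a clique for every component $D$ of $G-N[v]$. Thus $G$ arises from $G[N[v]]$ by clique sums with the graphs $G[N[D]]$, and $G-v$ arises in the same way from $G[N(v)]$.

The next lemma comes from the theory of chordal probe graphs of Berry, Golumbic and Lipshteyn [4]. We include a proof of the form we need.

**Lemma 5.4 (Covering the holes).** *If every edge on a hole of $G$ has an end in $U$, then $\operatorname{fill}(G)\le\binom{|U|}2$.*

*Proof.* By taking shortest paths, an edge lies on a hole exactly when its ends are joined by a walk avoiding that edge and all their common neighbors.

Add edges inside $U$ for as long as the hypothesis is preserved, and call the result $G'$. By the observation preceding the lemma, it suffices to show that every hole of $G'$ lies in $U$.

Suppose a hole $Z$ contains $v\notin U$. The neighbors $a,b$ of $v$ on $Z$ lie in $U$. By maximality, $G'+ab$ has a hole

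$$Z'=a\cdots h\,h'\cdots b\qquad\text{with }h,h'\notin U,$$

which uses the edge $ab$. In particular, $h$ and $b$ are nonadjacent.

Replace $ab$ by either side of $Z$. This gives two walks from $h$ to $h'$ in $G'$ that avoid the edge $hh'$. Since that edge lies on no hole of $G'$, both walks contain a common neighbor of $h$ and $h'$. No vertex of $Z'$ is one. Hence $h$ is adjacent to $v$ and to an interior vertex $v'$ of the other side of $Z$.

The walk $h,v',\dots,b,v$, which follows $Z$ from $v'$ onward, avoids $hv$ and all common neighbors of $h$ and $v$. So $hv$ lies on a hole of $G'$ and has no end in $U$, a contradiction. ∎

**Theorem 5.5 (Few variables force small fill-in).** *Let $k=\operatorname{aux}(G)$, and let $\Delta$ be the maximum degree of $G$. For an absolute constant $c$,*
$$k\ \le\ \operatorname{fill}(G)\ \le\ \min\Big\{\binom{2k}2,\ \ c\,\Delta^2k\,(1+\ln n)\Big\}.$$
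*In particular, $\operatorname{aux}$ is bounded on a class of graphs exactly when $\operatorname{fill}$ is.*

*Proof.* We may assume $\Delta\ge1$. Let $H$ be given by Theorem 3.2, and let $U$ consist of the at most $2k$ ends of its added edges. If $uv$ lies on a hole of $G$, then $u$ and $v$ have a common $H$-neighbor on that hole, so one of them belongs to $U$. Lemma 5.4 gives the first bound.

All holes lie in $U'=N[U]$, so $\operatorname{fill}(G)=\operatorname{fill}(G[U'])$. The bracing $H[U']$ has total weight at most $2k(\Delta+1)^2+2k$. Theorem 4.1 gives the second bound. ∎

**Remark 5.6 (Euclidean distance shadows).** Let $G$ be loopless, with a vertex $o$ adjacent to all others. The change of variables $X_{ij}=\frac12(D_{oi}+D_{oj}-D_{ij})$ identifies the shadow of the Euclidean distance cone on $G$ with the PSD shadow of $G-o$, taken with all loops. It preserves the number of specified entries, and the two graphs have the same fill-in. Theorem 4.6 therefore holds for these distance shadows as well. Our proof does not cover other distance shadows, because the diagonal rescaling of stresses in Lemma 3.3 is not available for them.

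## Conclusion

Every semi-definite description of a coordinate shadow, whatever its size and whatever its variables represent, yields a chordal description with at most $O(\log n)$ times as many variables. For a class of graphs that includes series-parallel graphs, cographs and wheels, there is no loss at all. We have not found a graph on which the chordal description can be improved by even one variable, which leaves the following question:

> *Does $\operatorname{aux}(G)=\operatorname{fill}(G)$ hold for every graph, and does the same equality hold for shadows of the Euclidean distance cone?*
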